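# A Short Proof of Exponential Convergence of Sample Average Approximation for Integer Recourse with Finitely Many Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of Ahmed and Shapiro for two-stage stochastic programs with pure integer recourse. We assume finitely many scenarios, a compact first-stage set, a fixed integral recourse matrix, finite recourse costs and independent sampling. Then every optimal solution of the sampled problem solves the true problem, except on an event whose probability is exponentially small in the sample size. The proof uses one union bound over nested events and needs no polyhedral geometry. For a deterministic technology matrix and small tolerances, it also gives the sample size estimate of Ahmed and Shapiro with the first-stage dimensions removed.

**Keywords:** Stochastic programming, integer recourse, sample average approximation, exponential convergence.

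## 1 Introduction

A two-stage stochastic program asks for a decision $x$ that must be taken while the data $\xi=(q,T,h)$ are still unknown. Once the data are observed, a corrective decision $y$ is taken and paid for. With a fixed recourse matrix $W$, the problem is

$$\operatorname*{Min}_{x\in X}\ \big\{g(x):=c^Tx+\mathbb E[Q(x,\xi)]\big\},\tag{1}$$

where

$$Q(x,\xi):=\inf_{y\in Y}\big\{q^Ty:\ Wy\ge h-Tx\big\}.\tag{2}$$

Here $X\subset\mathbb R^{n_1}$ and $W$ has $m_2$ rows. We consider integer recourse, $Y\subset\mathbb Z^{n_2}$, with $W$ integral, $X$ compact, $Q$ finite, and $\xi$ supported on $K$ scenarios.

For polyhedral $X$, Ahmed and Shapiro [1] showed that replacing the expectation by an average over independent draws yields an exact solution of (1) with probability tending to one exponentially fast. For deterministic $T$ and small tolerances, they also obtained a sufficient sample size that is logarithmic in $K$. A proof has to overcome two obstacles.

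1. *There are infinitely many decisions.* A union bound over $X$ is unavailable, and the discontinuity of $Q(\cdot,\xi)$ defeats the usual Lipschitz covering argument.

2. *Exact optimality is required.* Suboptimal decisions can have values arbitrarily close to the optimum, so a small uniform error in the objective does not by itself suffice.

In [1] both obstacles are met by replacing $X$ with the vertices of a polyhedral subdivision. One must then show that an optimal vertex exists, compare the sampled subdivision with the true one, count the vertices, and check that the solver returns one of them. The probability estimate is imported from [7].

In this paper we dispense with the vertices. If two decisions have the same recourse cost in every scenario, then every sample ranks them in the same way. The events that these decisions are selected are therefore nested, and only one of them has to enter the union bound. Section 3 contains the entire proof, including the probability estimate. Section 4 compares the result with the formulation in [1] and makes two of its qualifications precise.

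## 2 The Sample Average Approximation Problem

Let $\xi^1,\dots,\xi^N$ be independent copies of $\xi$. The sample average approximation (SAA) of (1) is

$$\operatorname*{Min}_{x\in X}\ \Big\{\widehat g_N(x):=c^Tx+\frac1N\sum_{n=1}^NQ(x,\xi^n)\Big\}.\tag{3}$$

Write $v^*$ and $\widehat v_N$ for the optimal values of (1) and (3), and put

$$X^\varepsilon:=\{x\in X: g(x)\le v^*+\varepsilon\},\qquad \widehat X_N^\delta:=\{x\in X:\widehat g_N(x)\le\widehat v_N+\delta\}.$$

The sets of optimal solutions are $X^*:=X^0$ and $\widehat X_N:=\widehat X_N^0$.

Exponentially fast exact convergence was proved for linear recourse with discrete distributions in [12], and for finite $X$ in [7]. The latter argument, a union bound combined with a Chernoff bound, is restated and extended in [5]. For integer recourse, the piecewise constant structure of $Q$ and the finite set of candidate vertices are due to Schultz, Stougie and van der Vlerk [11]. The description of the pieces as boxes in the variable $Tx$ comes from [2]. For more general distributions, empirical process theory gives limit theorems [6], tail bounds [8] and convergence rates [10] for discontinuous objectives. Those results use heavier tools and address errors in value or distance rather than exact optimality.

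Several ingredients below are borrowed. The rounding of the right-hand side is that of [11], the row-by-row count follows the idea in [1, 2], and the estimate for a single decision is that of [7], made explicit by the standard argument for Bernstein's inequality. Counting the behaviors of a parameter rather than its values goes back to Vapnik and Chervonenkis [13]; see [3] for piecewise structured objectives. Chains of sets also appear in [9], where they serve to study feasibility of SAA solutions. The simplification offered here is the nesting argument of Section 3.3, which replaces the reduction to vertices and applies to all solutions of (3).

## 3 Convergence Analysis

### 3.1 Assumptions and Main Result

We keep the labels of [1], but drop the requirement that $X$ be polyhedral.

**(A1)** The support of $\xi$ is a finite set $\Xi=\{\xi_1,\dots,\xi_K\}$, where $\xi_k=(q_k,T_k,h_k)$.

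**(A2)** The set $X$ is nonempty and compact.

**(A3)** $Y\subset\mathbb Z^{n_2}$.

**(A4)** $Q(x,\xi_k)$ is finite for every $x\in X$ and every $k$.

**(A5)** The entries of $W$ are integers.

These assumptions are in force throughout. The next one is used only where it is mentioned.

**(A6)** $T_k=T$ for every $k$. In this case $D$ denotes the max-norm diameter of $\{Tx:x\in X\}$.

Call $\big(Q(x,\xi_1),\dots,Q(x,\xi_K)\big)$ the *profile* of $x$. For $S\subset X$, let $M(S)$ be the number of distinct profiles of points of $S$, and let $M:=M(X)$. Clearly $M(S)\le\min\{|S|,M\}$.

Fix $0\le\delta\le\varepsilon$ and a nonrandom set $S\subset X$ of admissible outputs. The main case is $S=X$; the formulation in [1] corresponds to a finite $S$. Let $B:=S\setminus X^\varepsilon$ be the set of bad outputs. If $B$ is empty no failure can occur, so suppose it is not. As in [7], put

$$\varepsilon^*:=\inf_{x\in B}g(x)-v^*\ \ge\ \varepsilon,$$

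and choose for each $x\in B$ a competitor $u(x)\in X$ with $g(u(x))\le g(x)-\varepsilon^*$. Any optimal solution of (1) will do. Define

$$H_x(\xi):=c^Tu(x)+Q(u(x),\xi)-c^Tx-Q(x,\xi),$$

so that $\mathbb EH_x\le-\varepsilon^*$. Let $\sigma,b>0$ satisfy

$$\operatorname{Var}H_x\le\sigma^2,\qquad H_x(\xi_k)-\mathbb EH_x\le b\qquad\text{for all }x\in B\text{ and all }k.$$

Such constants exist when $M<\infty$, because $H_x-\mathbb EH_x$ depends only on the profiles of $x$ and $u(x)$. Finally, the large deviations exponent of [7] is

$$\gamma(\delta,\varepsilon):=\inf_{x\in B}\ \sup_{t\ge0}\Big\{-\log\mathbb E\,e^{t(H_x+\delta)}\Big\}\in[0,+\infty].\tag{4}$$

The theorem consists of the following four statements.

**(i)** *Problems (1) and (3) have optimal solutions, and $M$ is finite. Under (A6),*

$$M\le\big(K\lceil D\rceil+1\big)^{m_2}.\tag{5}$$

**(ii)** *For every $N\ge1$,*

$$1-\mathbb P\big(\widehat X_N^\delta\cap S\subset X^\varepsilon\big)\le M(S)\,e^{-N\gamma(\delta,\varepsilon)},\tag{6}$$

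*and*

$$\gamma(\delta,\varepsilon)\ge\min\Big\{\frac{(\varepsilon^*-\delta)^2}{3\sigma^2},\ \frac{\varepsilon^*-\delta}{2b}\Big\}.\tag{7}$$

*In particular, $\gamma(\delta,\varepsilon)>0$ if $\delta<\varepsilon$ or if $S$ is finite.*

**(iii)** *There is a constant $\gamma_0>0$ such that, for every $N\ge1$,*

$$1-\mathbb P\big(\widehat X_N\subset X^*\big)\le M e^{-N\gamma_0}.\tag{8}$$

**(iv)** *Suppose that (A6) holds, $0<\varepsilon-\delta\le3\sigma^2/(2b)$ and $\alpha\in(0,1)$. Then $\widehat X_N^\delta\cap S\subset X^\varepsilon$ with probability at least $1-\alpha$ whenever*

$$N\ge\frac{3\sigma^2}{(\varepsilon-\delta)^2}\Big(m_2\log\big(K\lceil D\rceil+1\big)-\log\alpha\Big).\tag{9}$$

### 3.2 Counting the Profiles

Since $Wy$ is integral, the constraint $Wy\ge h_k-T_kx$ is equivalent to

$$Wy\ge z_k(x):=\lceil h_k-T_kx\rceil,$$

with rounding taken componentwise. Hence $z_1(x),\dots,z_K(x)$ determine the profile of $x$. These integer vectors are bounded on $X$, so $M<\infty$.

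For $x'\in X$ close enough to $x$ we have $z_k(x')\ge z_k(x)$, and therefore $Q(x',\xi_k)\ge Q(x,\xi_k)$. Thus $g$ and $\widehat g_N$ are lower semicontinuous and attain their minima on $X$.

Now assume (A6) and let $s(x):=\sum_{k=1}^Kz_k(x)$. If $(Tx)_j\le(Tx')_j$, then

$$0\le z_{kj}(x)-z_{kj}(x')\le\lceil D\rceil\qquad\text{for every }k.$$

By the left inequality, $s_j(x)=s_j(x')$ forces $z_{kj}(x)=z_{kj}(x')$ for all $k$. So $s(x)$ alone determines the profile. By the right inequality, each of the $m_2$ components of $s$ takes at most $K\lceil D\rceil+1$ values on $X$. This proves (i).

### 3.3 One Decision per Profile

Regard $E_x:=\{x\in\widehat X_N^\delta\}$ as a subset of the finite sample space $\Xi^N$. If $x$ and $x'$ have the same profile, then for every sample

$$\widehat g_N(x)-\widehat g_N(x')=c^T(x-x').\tag{10}$$

Consequently $c^Tx\le c^Tx'$ implies $E_{x'}\subset E_x$. The events $E_x$ of the points $x\in B$ with a given profile thus form a chain. A chain of subsets of a finite set has a largest member, which equals its union. The failure event $\bigcup_{x\in B}E_x$ is therefore the union of at most $M(S)$ of the events $E_x$, $x\in B$, and

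$$1-\mathbb P\big(\widehat X_N^\delta\cap S\subset X^\varepsilon\big)\le M(S)\,\max_{x\in B}\mathbb P(E_x).\tag{11}$$

### 3.4 The Exponential Rate

Fix $x\in B$. On $E_x$ we have $\widehat g_N(x)\le\widehat g_N(u(x))+\delta$, that is, $\sum_{n=1}^N\big(H_x(\xi^n)+\delta\big)\ge0$. Markov's inequality and independence give

$$\mathbb P(E_x)\le\big(\mathbb E\,e^{t(H_x+\delta)}\big)^N\qquad\text{for all }t\ge0.$$

Together with (4) and (11), this is (6).

To obtain (7), we use the inequality $e^r\le1+r+\frac34r^2$ for $r\le1$. (Indeed, $e^r-1-r$ is at most $r^2/2$ for $r\le0$, and at most $(e-2)r^2$ for $0\le r\le1$.) Put $\Delta:=\varepsilon^*-\delta\ge0$, so that $\mathbb EH_x+\delta\le-\Delta$. For $0\le t\le1/b$, taking $r=t(H_x-\mathbb EH_x)$ yields

$$\mathbb E\,e^{t(H_x+\delta)}\le e^{-t\Delta}\big(1+\tfrac34t^2\sigma^2\big)\le\exp\big(-t\Delta+\tfrac34t^2\sigma^2\big).$$

With $t=\min\{2\Delta/(3\sigma^2),\,1/b\}$ the last exponent is at most $-t\Delta/2$, which proves (7). We have $\Delta>0$ if $\delta<\varepsilon$, and also if $S$ is finite, since then $\varepsilon^*>\varepsilon$. This proves (ii).

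### 3.5 Exact Solutions and Sample Size

Let $S_0$ be the set of points that minimize $c^Tx$ among all points of $X$ with the same profile. This set is not random, and (10) shows that $\widehat X_N\subset S_0$ for every sample. On $S_0$ the profile determines the value of $g$, so $g$ takes at most $M$ values there. Take $S=S_0$ and $\delta=\varepsilon=0$. Either $B$ is empty, and failure is impossible, or $\varepsilon^*>0$, and (6) and (7) give (8). This proves (iii).

Finally, if $0<\varepsilon-\delta\le3\sigma^2/(2b)$, then (7) and $\varepsilon^*\ge\varepsilon$ give

$$\gamma(\delta,\varepsilon)\ge\frac{(\varepsilon-\delta)^2}{3\sigma^2}.\tag{12}$$

Substituting (5) and (12) into (6) proves (iv), and the proof is complete. ∎

## 4 Comparison with the Vertex Formulation

Nothing in this section is needed for the proof above. We check that the statements of [1] are recovered, and describe their range of validity.

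### 4.1 Recovering the Original Estimates

Let $X$ be a polytope. A *cell* is a nonempty level set in $X$ of the map $(z_1,\dots,z_K)$. (In [1] one integer vector is written for all scenarios, but a separate one for each scenario is needed for the cells to cover $X$.) The closure of a cell is a polytope. Let $V$ be the finite set of vertices of these polytopes, and define *sample cells* and $V_N$ in the same way from the sampled scenarios. In [1], $g$ is minimized over $V$ and $\widehat g_N$ over $V_N$.

These restrictions leave the optimal values unchanged. On a sample cell $C$ the sampled recourse costs are constant, and by lower semicontinuity they are no larger on its closure. So a vertex of the closure that minimizes $c^Tx$ is at least as good as every point of $C$. The same applies to $g$ and the cells. Moreover, the closure of $C$ is a finite union of closures of cells, and each of its vertices is a vertex of one of them. Hence $V_N\subset V$.

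Every $\delta$-optimal solution over $V_N$ therefore lies in $\widehat X_N^\delta\cap V$. Taking $S=V$ in (ii) bounds the failure probability by $|V|e^{-N\gamma(\delta,\varepsilon)}$, with a positive exponent for all $0\le\delta\le\varepsilon$. This is inequality (17) of [1].

The sample size estimate (18) of [1] is computed for a single matrix $T$ and for $X=\{x\ge0:Ax\le a\}$, where $A$ has $m_1$ rows. It is (9) with the right-hand side of (5) replaced by

$$[K(D+1)]^{m_2}\,(n_1+m_1+2m_2)^{m_1+2m_2}.$$

This quantity is at least $[2K(D+1)]^{m_2}\ge(K\lceil D\rceil+1)^{m_2}$, so (iv) implies that estimate.

The condition $\varepsilon-\delta\le3\sigma^2/(2b)$ is an explicit form of the requirement in [1] that the tolerances be small. To see this, take the least admissible $\sigma$ and $b$. They range over a finite set as $S$, $u$ and $\varepsilon$ vary, because there are finitely many pairs of profiles. The condition thus holds for all sufficiently small $\varepsilon$. In the degenerate case where all the variances vanish, letting $\sigma,b\downarrow0$ in (7) gives $\gamma(\delta,\varepsilon)=+\infty$ for $\delta<\varepsilon$.

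### 4.2 Random Technology Matrix

Statements (ii) and (iii) already allow random $T$. The logarithmic dependence on $K$ also survives. Let $D$ now be the largest max-norm diameter of the sets $T_kX$. Each $z_{kj}$ is determined on $X$ by $\lceil D\rceil$ tests of the form $(h_k-T_kx)_j\le i$, so the profile is determined by $R:=Km_2\lceil D\rceil$ affine tests.

Discard the constant tests, and choose one point for each pattern of outcomes. Raise the thresholds slightly, so that the chosen points keep their patterns and lie on none of the boundary hyperplanes. They then lie in different open regions cut out by at most $R$ hyperplanes in $\mathbb R^{n_1}$. The number of such regions is at most $\sum_{i=0}^{n_1}\binom Ri\le(R+1)^{n_1}$, by the classical bound [4]. Hence (iv) holds without (A6) if $m_2\log(K\lceil D\rceil+1)$ is replaced by $n_1\log(Km_2\lceil D\rceil+1)$.

### 4.3 A Small Example

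Two restrictions in (ii) cannot be removed. Let $X=[0,1]$ and

$$Q(x,\xi)=\min\{qy:\ y\ge x,\ y\in\{0,1\}\}=q\lceil x\rceil,$$

where $q=0$ with probability $p$ and $q=1$ otherwise. Here $V=\{0,1\}$. Let $\bar q$ be the sample mean of $q$.

*Equal positive tolerances.* Take $c=1$, $p=1/2$ and $\delta=\varepsilon=1$. Then $X^\varepsilon=[0,1/2]$ and $\widehat X_N^\delta=[0,1-\bar q]$. With $S=X$, the failure probability is $\mathbb P(\bar q<1/2)$, which tends to $1/2$. So the case $\delta=\varepsilon>0$ requires some restriction on the outputs, such as the restriction to $V$ in [1].

*The estimate in terms of $\varepsilon^*$.* Besides (12), inequality (5) of [1] states that $\gamma(\delta,\varepsilon)\ge(\varepsilon^*-\delta)^2/(3\sigma^2)$ for small $\delta$ and $\varepsilon$. By our (7), this holds when $\varepsilon^*-\delta\le3\sigma^2/(2b)$. Smallness of $\delta$ and $\varepsilon$ alone is not enough. Take $c=0$, $S=V$, $\delta=0$ and any $\varepsilon<1-p$. Then $\varepsilon^*=1-p$, $\sigma^2=p(1-p)$, and the failure probability is exactly $p^N$. For $p=1/100$ the true exponent is $\log100<5$, whereas $(\varepsilon^*)^2/(3\sigma^2)=33$. That intermediate inequality must therefore be read as requiring $\varepsilon^*-\delta$ to be small. The sample size estimate uses only (12) and is unaffected.

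## 5 Concluding Remarks

Under (A1)–(A5) and independent sampling, we have derived the convergence theorem of [1] from a count of profiles, a chain of events and Markov's inequality. The passage to finitely many events costs nothing in the exponential rate, since the left side of (11) is also at least $\max_{x\in B}\mathbb P(E_x)$.

Statement (iii) concerns every optimal solution of (3). It therefore applies to any exact solver, whether or not the solver returns a vertex, and to compact first-stage sets that are mixed-integer or nonconvex. In particular it covers the branch and bound method used in [1]. The correctness of that method is a separate theorem of [2], which we have neither used nor reproved.

## References

[1] S. Ahmed and A. Shapiro. The sample average approximation method for stochastic programs with integer recourse. Technical report, Georgia Institute of Technology; Optimization Online, 2002.

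[2] S. Ahmed, M. Tawarmalani, and N. V. Sahinidis. A finite branch-and-bound algorithm for two-stage stochastic integer programs. *Mathematical Programming*, 100:355–377, 2004.

[3] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? Generalization guarantees for data-driven algorithm design. arXiv:1908.02894.

[4] R. C. Buck. Partition of space. *American Mathematical Monthly*, 50:541–544, 1943.

[5] R. Chen and J. Luedtke. On sample average approximation for two-stage stochastic programs without relatively complete recourse. arXiv:1912.13078.

[6] A. Eichhorn and W. Römisch. Stochastic integer programming: Limit theorems and confidence intervals. *Mathematics of Operations Research*, 32:118–135, 2007.

[7] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12:479–502, 2001.

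[8] V. Krätschmer. Nonasymptotic upper estimates for errors of the sample average approximation method to solve risk averse stochastic programs. arXiv:2301.05539.

[9] R. P. Liu. On feasibility of sample average approximation solutions. arXiv:1904.00137.

[10] H. D. Nguyen, J. Westerhout, and X. Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.

[11] R. Schultz, L. Stougie, and M. H. van der Vlerk. Solving stochastic programs with integer recourse by enumeration: A framework using Gröbner basis reductions. *Mathematical Programming*, 83:229–252, 1998.

[12] A. Shapiro and T. Homem-de-Mello. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM Journal on Optimization*, 11:70–86, 2000.

[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
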